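# Correlation matrix of equi-correlated Gaussian copula: lower bound for the error of the Marčenko–Pastur fit, and necessity of normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf C$ be the sample correlation matrix of $T$ observations of $N$ variables, where $T/N\to Q\in(0,\infty)$. Laloux et al. fit its eigenvalues by the Marčenko–Pastur distribution of index $T/N$ and scale $1-\lambda_1(\mathbf C)/N$. Akama proved that this fit is asymptotically exact for an equi-correlated normal population. We keep the Gaussian copula of that population, with a fixed coefficient $\rho\in(0,1)$, and take the marginals from any finite list of distributions of finite positive variance. If their average Kolmogorov distance from the normal family is $\varepsilon>0$, then the Lévy error of the fit almost surely has lower limit at least $\exp(-C/\varepsilon^2)$, where $C$ depends only on $\rho$ and $Q$. Rounded normal marginals show that this is optimal up to the value of $C$. Among Gaussian factor copulas with finitely many sectors, finite variances, and nonnegative correlations that are not all zero, the fit is exact only for the equi-correlated normal population. However, three suitable nonnormal marginals produce an exact Marčenko–Pastur limit with a different scale.

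## 1. Introduction

Before a correlation matrix is used to select a portfolio, its noisy eigenvalues are usually identified by comparison with a Marčenko–Pastur distribution. Laloux et al. (2000) choose the scale of this distribution by subtracting the share of the variance carried by the largest eigenvalue, the "market". Akama (2023) justified their choice for an equi-correlated normal population. Asset returns are not normal, and a common remedy in risk modeling is to retain the Gaussian copula and change the marginals. We determine how much of the justification survives this change.

We use the following notation. The data matrix is $\mathbf X=[x_{it}]\in\mathbb R^{N\times T}$. Centering each row and scaling it to unit length gives a matrix $\mathbf Y$ (a constant row is replaced by zero), and $\mathbf C=\mathbf Y\mathbf Y^\top$. For a symmetric matrix $\mathbf P$, let $\lambda_1(\mathbf P)$ be its largest eigenvalue and $F^{\mathbf P}$ its empirical spectral distribution. We write $\mathrm{MP}_{Q,\sigma^2}$ for the Marčenko–Pastur distribution of index $Q$ and scale $\sigma^2$. Its first two moments are $\sigma^2$ and $\sigma^4(1+1/Q)$. The Lévy and Kolmogorov distances are $\mathrm d_L\le \mathrm d_K$. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

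All limits are taken as $N\to\infty$ with $T=T(N)$ and $T/N\to Q\in(0,\infty)$. The *error of the fit* is
$$\Delta_N=\mathrm d_L\Big(F^{\mathbf C},\ \mathrm{MP}_{T/N,\;1-\lambda_1(\mathbf C)/N}\Big).$$

**Proposition 1.1** (Akama and Husnaqilati 2022; Akama 2023). *For a normal population in which all correlations equal $\rho\in[0,1)$, almost surely $F^{\mathbf C}\to\mathrm{MP}_{Q,1-\rho}$ weakly and $\lambda_1(\mathbf C)/N\to\rho$. In particular, $\Delta_N\to0$.*

For independent variables, the limit of $F^{\mathbf C}$ is the same for every common marginal of finite variance (Jiang 2004). Akama (2023) also obtained the scaled Marčenko–Pastur limit for additive factor models with convergent loadings and i.i.d. noise of finite variance. One might therefore expect the marginals in Proposition 1.1 to be immaterial.

Divide the variables into a fixed number $J$ of *sectors*. Variable $i$ lies in sector $j(i)$, and sector $j$ contains $N_j$ of the first $N$ variables, with $N_j/N\to p_j>0$. Sector $j$ has a marginal distribution $G_j$ of finite positive variance. Let $\psi_j$ be the right-continuous version of $G_j^{-1}\circ\Phi$. A sample from the *equi-correlated Gaussian copula* with these marginals is
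$$x_{it}=\psi_{j(i)}\big(\sqrt\rho\,f_t+\sqrt{1-\rho}\,e_{it}\big),\tag{1.1}$$
where all $f_t,e_{it}$ are independent and standard normal. We measure nonnormality by
$$\varepsilon(G)=\inf_{\mu\in\mathbb R,\ s>0}\mathrm d_K\big(G,\mathrm N(\mu,s^2)\big),\qquad \varepsilon=\sum_jp_j\,\varepsilon(G_j).$$
Thus $\varepsilon=0$ exactly when all the marginals are normal.

**Theorem 1.2.** *For $\rho\in(0,1)$ and $Q\in(0,\infty)$ there is a constant $C=C(\rho,Q)$ with the following properties.*

1. *For every model (1.1) with $\varepsilon>0$,*
$$\liminf\Delta_N\ge\exp(-C/\varepsilon^2)\qquad(a.s.).$$
2. *Let $J=1$, and let $G_1$ be the law of $Z$ rounded to the nearest multiple of $\tau\in(0,1]$. Then $\tau/6\le\varepsilon\le\tau/5$, and*
$$\lim\Delta_N\le C\exp\Big(-\frac{1-\rho}{2\varepsilon^2}\Big)\qquad(a.s.).$$

So Proposition 1.1 does not extend to any nonnormal choice of the marginals in (1.1). The smallest possible error at nonnormality $\varepsilon$ is $\exp(-\Theta(\varepsilon^{-2}))$ as $\varepsilon\to0$, uniformly in the number of sectors. We do not determine the constant in the exponent.

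Later work on sample correlation matrices with divergent spikes, such as Akama and Tian (2024) and Zhou and Yin (2026), treats data that are linear in independent variables. El Karoui (2009) treats Gaussian copulas whose correlation matrix has bounded norm, which excludes (1.1). It is known that a random common volatility deforms the Marčenko–Pastur law (Biroli et al. 2007; El Karoui 2009).

The closest results are the following two. Bouchaud et al. (2026) obtain a generalized Marčenko–Pastur limit for Spearman matrices of latent-variable models, including one-factor models. Xie (2026) studies such limits for vectors of random length, and shows that the law of the length is determined by the corresponding limit. For $J=1$, these ideas reduce exactness of the fit to constancy of $\operatorname{Var}(x_{it}\mid f_t)$. They do not say which marginals make this function constant or nearly constant.

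That question concerns variance-stabilizing transformations (see Efron 1982), and the main step of our proof is a stability theorem for it, Proposition 3.6. The resulting rate is the same as in Sapogov's (1951) stability theorem for Cramér's decomposition theorem, which Maloshevskii (1968) proved sharp. From Sapogov we borrow the plan of continuing an approximate identity to a disc of radius of order $\sqrt{\log(1/\delta)}$, where $\delta$ is the error, and then applying a smoothing inequality.

Section 2 states a converse of Proposition 1.1 for factor copulas, and an example that delimits it. The three theorems are proved in Sections 3, 4 and 5.

## 2. From equi-correlated Gaussian copula to factor copulas

Correlations of stock returns tend to be higher within a sector than across sectors. We therefore let the loadings depend on the sector as well.

**Definition 2.1.** Let the sectors and marginals be as in Section 1. Let $\boldsymbol\ell_1,\dots,\boldsymbol\ell_J\in\mathbb R^K$ be row vectors with $\|\boldsymbol\ell_j\|<1$ and $\boldsymbol\ell_j\boldsymbol\ell_k^\top\ge0$ for all $j,k$. A *factor copula model* is
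$$x_{it}=\psi_j\Big(\boldsymbol\ell_j\boldsymbol f_t+\sqrt{1-\|\boldsymbol\ell_j\|^2}\;e_{it}\Big),\qquad j=j(i),$$
where all $\boldsymbol f_t\sim\mathrm N_K(\mathbf 0,\mathbf I)$ and $e_{it}\sim\mathrm N(0,1)$ are independent.

The model (1.1) is the case $K=1$, $\boldsymbol\ell_j=\sqrt\rho$.

**Theorem 2.2.** *Consider a factor copula model in which some $\boldsymbol\ell_j\ne\mathbf 0$. If $\boldsymbol\ell_1=\dots=\boldsymbol\ell_J$ and every $G_j$ is normal, then $\Delta_N\to0$ almost surely. In every other case, $\liminf\Delta_N>0$ almost surely.*

Akama (2023) suggested that the equi-correlated normal population has a special role in the fit of Laloux et al. By Theorem 2.2, it is the only correlated population in this class for which the fit is exact. The particular scale $1-\lambda_1(\mathbf C)/N$ is essential here, because the Marčenko–Pastur shape alone does not force normality.

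**Theorem 2.3.** *For every $\rho\in(0,1)$ there is a model (1.1) with three sectors, all with nonnormal marginals, and a number $\beta>0$ such that for every $Q\in(0,\infty)$, almost surely,*
$$F^{\mathbf C}\to\mathrm{MP}_{Q,\beta}\ \text{ weakly},\qquad \beta<\lim\big(1-\lambda_1(\mathbf C)/N\big).$$

## 3. Proof of Theorem 1.2

Positive constants $c,C$ may change from line to line. In Subsection 3.1 they depend only on $Q$. In Subsections 3.2 and 3.3 they are absolute, and afterwards they depend only on $\rho$ and $Q$.

### 3.1. Spectrum of sample correlation matrix generated from factor copula

Consider a factor copula model. Since $\mathbf C$ is unchanged by shifts and positive scalings of the rows, assume that each $G_j$ has mean 0 and variance 1. Let $u_j=u_j(\boldsymbol f)$ and $v_j=v_j(\boldsymbol f)$ be the conditional mean and variance of a variable of sector $j$, given the factor.

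Expand $\psi_j=\sum_{n\ge1}c_{jn}\mathrm h_n$ in orthonormal Hermite polynomials, so that $\sum_nc_{jn}^2=1$. Mehler's formula gives
$$u_j=\sum_{n\ge1}c_{jn}\|\boldsymbol\ell_j\|^n\,\mathrm h_n\big(\boldsymbol\ell_j\boldsymbol f/\|\boldsymbol\ell_j\|\big),\tag{3.1}$$
read as 0 if $\boldsymbol\ell_j=\mathbf 0$. Hence $\mathrm Ev_j=1-\mathrm Eu_j^2\ge1-\|\boldsymbol\ell_j\|^2$. Put
$$\bar u=\sum_jp_ju_j,\qquad \bar v=\sum_jp_jv_j,\qquad \boldsymbol\Gamma=\big[\sqrt{p_jp_k}\,\mathrm Eu_ju_k\big]_{j,k},$$
$$\beta=\mathrm E\bar v=1-\operatorname{Tr}\boldsymbol\Gamma,\qquad\sigma^2=1-\lambda_1(\boldsymbol\Gamma).$$
Then $0<\beta\le\sigma^2\le1$.

The entries of $\boldsymbol\Gamma$ are nonnegative. Indeed, $u_j$ and $u_k$ are centered nondecreasing functions of two nonnegatively correlated normal variables. Condition on a common normal component of these variables and apply Chebyshev's association inequality.

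Write $\mathbf X=\mathbf U+\boldsymbol\Xi$, where $\mathbf U=[u_{j(i)}(\boldsymbol f_t)]$, and set $\mathbf W=T^{-1}\boldsymbol\Xi\boldsymbol\Xi^\top$. The entries of $\boldsymbol\Xi$ have the form $\xi_{j(i)}(\boldsymbol f_t,e_{it})$, with conditional mean 0 and conditional variance $v_{j(i)}$. Truncating and conditionally recentering gives a decomposition
$$\xi_j=\xi_j'+\xi_j''.\tag{3.2}$$
Here both parts have conditional mean 0, $\xi'_j$ is bounded, and $\mathrm E(\xi_j'')^2$ is as small as we wish.

**Lemma 3.1.** *Almost surely, $N^{-1}\operatorname{Tr}\mathbf W$ is bounded, $\mathrm d_L(F^{\mathbf C},F^{\mathbf W})\to0$, and $1-\lambda_1(\mathbf C)/N\to\sigma^2$.*

*Proof.* For every integrable function $\chi(\boldsymbol f,e)$,
$$\frac1N\sum_{i\le N}\Big|\frac1T\sum_{t\le T}\chi(\boldsymbol f_t,e_{it})-\mathrm E\chi\Big|\to0\qquad(a.s.).\tag{3.3}$$
For bounded $\chi$ this follows from Hoeffding's inequality and the Borel–Cantelli lemma. The array $(\boldsymbol f_t,e_{it})$ is stationary and ergodic under shifts of $(i,t)$. By the ergodic theorem of Wiener (1939), the averages of $|\chi|$ over the squares $[1,n]^2$ therefore tend to $\mathrm E|\chi|$. Taking $n=\max(N,T)$ bounds the upper limit in (3.3) by $C\,\mathrm E|\chi|$. Truncation now proves (3.3) in general.

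Let $\alpha_i$ and $\gamma_i$ be the mean and the mean square of row $i$ of $\mathbf X$. Row $i$ of $\mathbf Y-T^{-1/2}\mathbf X$ has squared length at most
$$\Big(1-\sqrt{\gamma_i-\alpha_i^2}\Big)^2+\alpha_i^2\le|\gamma_i-1|+2\alpha_i^2\le3|\gamma_i-1|+2|\alpha_i|.$$
Thus (3.3) gives, for the Frobenius norm,
$$N^{-1}\|\mathbf Y-T^{-1/2}\mathbf X\|_F^2\to0.\tag{3.4}$$
It also bounds $N^{-1}\operatorname{Tr}\mathbf W$ and $(NT)^{-1}\|\mathbf X\|_F^2$.

For $N\times T$ matrices, Bai (1999, Lemmas 2.6 and 2.7) states that
$$\mathrm d_K\big(F^{\mathbf A\mathbf A^\top},F^{\mathbf B\mathbf B^\top}\big)\le\frac{\operatorname{rank}(\mathbf A-\mathbf B)}N,\qquad \mathrm d_L^4\big(F^{\mathbf A\mathbf A^\top},F^{\mathbf B\mathbf B^\top}\big)\le\frac{2\|\mathbf A-\mathbf B\|_F^2\big(\|\mathbf A\|_F^2+\|\mathbf B\|_F^2\big)}{N^2}.$$
Since $\operatorname{rank}\mathbf U\le J$, the second assertion follows.

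For the spectral norm, $\|\mathbf U\|^2/(NT)$ is the largest eigenvalue of the $J\times J$ matrix with entries
$$\frac{\sqrt{N_jN_k}}{NT}\sum_tu_j(\boldsymbol f_t)u_k(\boldsymbol f_t).$$
This matrix tends to $\boldsymbol\Gamma$. By (3.4), it remains to show that $\|\boldsymbol\Xi\|^2/(NT)\to0$.

A matrix with independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt N+\sqrt T)$ with probability at least $1-2e^{-N}$ (Vershynin 2018, Theorem 4.4.5). Given the factors, this applies to the bounded part in (3.2). For the other part, (3.3) gives $\limsup\|\boldsymbol\Xi''\|_F^2/(NT)\le\sum_j\mathrm E(\xi_j'')^2$, which is arbitrarily small. ∎

The next lemma gives the usual equations for a variance profile, which go back to Girko (see Hachem et al. 2007). We prove it because only second moments are available. Let $\boldsymbol\Pi_j$ be the coordinate projection onto sector $j$.

**Lemma 3.2.** *Fix $s>0$ and put $m_{j,N}=N_j^{-1}\operatorname{Tr}\boldsymbol\Pi_j(\mathbf W+s)^{-1}$. Then $m_{j,N}-\mathrm Em_{j,N}\to0$ almost surely. Every limit point $(m_j)_j$ of $(\mathrm Em_{j,N})_j$ satisfies*
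$$m_j=\frac1{s+b_j},\qquad b_j=\mathrm E\frac{v_j}{1+w/Q},\qquad w=\sum_kp_km_kv_k.\tag{3.5}$$

*Proof.* The columns of $\boldsymbol\Xi$ are i.i.d. Deleting one changes $(\mathbf W+s)^{-1}$ by a matrix of rank at most 1 and norm at most $1/s$. McDiarmid's inequality gives the first assertion.

Let $\boldsymbol\xi$ be the first column and $\mathbf R$ the resolvent with that column deleted. The Sherman–Morrison formula gives
$$1-s\,\mathrm Em_{j,N}=\mathrm E\,\frac{N_j^{-1}\boldsymbol\xi^\top\boldsymbol\Pi_j\mathbf R\boldsymbol\xi}{1+T^{-1}\boldsymbol\xi^\top\mathbf R\boldsymbol\xi}.$$
If $\mathbf A$ is independent of $(\boldsymbol\xi,\boldsymbol f_1)$ and $\|\mathbf A\|\le1/s$, then
$$\mathrm E\Big|\boldsymbol\xi^\top\mathbf A\boldsymbol\xi-\sum_iA_{ii}v_{j(i)}(\boldsymbol f_1)\Big|=o(N).$$
For bounded $\xi_j$ this holds because the conditional variance of the quadratic form is $O(N)$. The general case follows from (3.2) and the Cauchy–Schwarz inequality.

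Along the subsequence in question, the numerator therefore tends to $m_jv_j$ in $L^1$. The denominator is at least 1 and tends to $1+w/Q$ in probability. Hence $1-sm_j=m_jb_j$. ∎

From now on we work on the event of probability one on which Lemmas 3.1 and 3.2 hold for all rational $s>0$.

**Lemma 3.3.** *If $\liminf\Delta_N\le\delta$ at some outcome of this event, where $0<\delta\le1$, then*
$$\mathrm E|\bar v-\beta|+\sum_jp_j\,\mathrm E(u_j-\bar u)^2\le C\delta^{1/6}.$$

*Proof.* Take $s=\lceil\delta^{-1/3}\rceil$. For two laws on $[0,\infty)$ at Lévy distance at most $\delta$, the integrals of $1/(x+s)$ differ by at most $\delta/s+\delta/s^2$. Lemmas 3.1 and 3.2 thus provide a nonnegative solution of (3.5) with
$$s\sum_jp_jm_j\le\int\frac{s\,d\mathrm{MP}_{Q,\sigma^2}(x)}{x+s}+2\delta\le1-\frac{\sigma^2}s+\frac{\sigma^4(1+1/Q)}{s^2}+2\delta.$$
Since $0\le b_j\le\mathrm Ev_j\le1$, we have $sm_j\ge1-b_j/s+b_j^2/s^2-s^{-3}$. With $\bar b=\sum_jp_jb_j$, it follows that
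$$s(\sigma^2-\bar b)+\bar b^2+\sum_jp_j(b_j-\bar b)^2\le\sigma^4(1+1/Q)+C/s.\tag{3.6}$$
In particular, the three numbers $\bar b\le\beta\le\sigma^2$ differ by at most $C/s$.

Put $M=Q(s+1)$. From $m_j\ge1/(s+1)$ we obtain
$$\beta-\bar b=\mathrm E\frac{\bar vw}{Q+w}\ge\mathrm E\frac{\bar v^2}{M+\bar v}=\frac{\beta^2}{M+\beta}+\frac{M^2}{(M+\beta)^2}\,\mathrm E\frac{(\bar v-\beta)^2}{M+\bar v}.$$
By the Cauchy–Schwarz inequality, the last expectation is at least $(\mathrm E|\bar v-\beta|)^2/(M+\beta)$. Therefore
$$s(\sigma^2-\bar b)\ge\sigma^4/Q-C/s+c\,(\mathrm E|\bar v-\beta|)^2.$$
Substituting in (3.6) gives $(\mathrm E|\bar v-\beta|)^2+\sum_jp_j(b_j-\bar b)^2\le C/s$. Since $\sum_jp_j|\mathrm Ev_j-b_j|=\beta-\bar b$, we also get
$$\sum_jp_j\big|\mathrm Eu_j^2-(1-\beta)\big|=\sum_jp_j|\mathrm Ev_j-\beta|\le Cs^{-1/2}.\tag{3.7}$$

It remains to compare the $u_j$, and we may assume $\boldsymbol\Gamma\ne\mathbf 0$. By the Perron–Frobenius theorem, $\boldsymbol\Gamma$ has a nonnegative leading eigenvector. It yields a nonnegative linear combination $u_*$ of the $u_j$ such that
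$$\mathrm Eu_*^2=1,\qquad t_j:=\mathrm Eu_ju_*\ge0,\qquad\sum_jp_jt_j^2=\lambda_1(\boldsymbol\Gamma).$$
Then $\sum_jp_j(\mathrm Eu_j^2-t_j^2)=\sigma^2-\beta\le C/s$. Because $t_j\ge0$,
$$\mathrm E\big(u_j-\sqrt{1-\beta}\,u_*\big)^2=\mathrm Eu_j^2-t_j^2+\big(t_j-\sqrt{1-\beta}\big)^2\le2(\mathrm Eu_j^2-t_j^2)+\big|\mathrm Eu_j^2-(1-\beta)\big|.$$
Average over $j$ and use (3.7). Replacing $\sqrt{1-\beta}\,u_*$ by $\bar u$ can only decrease the average. ∎

### 3.2. Transformations of constant variance

Let $\mathcal L$ be the class of measurable $g:\mathbb R\to\mathbb R$ with $\mathrm Eg(a+Z)^2<\infty$ for all real $a$. Put
$$Pg(z)=\int g(x)\varphi(z-x)\,dx,\qquad V_g=P(g^2)-(Pg)^2.$$
These functions are entire. For real $a$ we have $V_g(a)=\operatorname{Var}g(a+Z)$ and $(Pg)'(a)=\mathrm E[Zg(a+Z)]$, so $|(Pg)'(a)|\le V_g(a)^{1/2}$. Moreover,
$$Ph(a+iy)=e^{y^2/2}\,\mathrm E\big[h(a+Z)e^{iyZ}\big]\tag{3.8}$$
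for $h\in\mathcal L$ and for products of two such functions. In particular, $Pg$ determines $g$ almost everywhere.

Adding a constant to $g$ does not change $V_g$. Applying (3.8) to $(g-Pg(a))^2$ therefore gives
$$|Pg(a+iy)-Pg(a)|^2\le V_g(a)e^{y^2/2}+|V_g(a+iy)|.\tag{3.9}$$
Thus a bound on $V_g$ halves the exponent in the growth of $Pg$. Together with Cauchy's estimate on unit circles, this shows that if $|V_g(a+iy)|\le4e^{y^2/2}$ for $|a|,|y|\le r$, then
$$|(Pg)'(a+iy)|\le Ce^{(|y|+1)^2/4}\qquad(|a|,|y|\le r-1).\tag{3.10}$$

**Lemma 3.4.** *If $g\in\mathcal L$ and $V_g=1$ on $\mathbb R$, then $g$ agrees almost everywhere with an affine function of slope $1$ or $-1$.*

*Proof.* Let $u=Pg$. Then $V_g=1$ on $\mathbb C$, $|u'|\le1$ on $\mathbb R$, and $|u(a+iy)-u(a)|\le\sqrt2e^{y^2/4}$ by (3.9). Since $\mathrm Ee^{(b+Z)^2/4}=\sqrt2e^{b^2/2}$, the function $\tilde g(z)=\mathrm Eu(z+iZ)$ is entire, and
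$$M(b):=\sup_{a\in\mathbb R}|\tilde g(a+ib)-u(a)|\le2e^{b^2/2}.$$
If $Z'$ is an independent copy of $Z$, the mean value property gives $P\tilde g(a)=\mathrm Eu(a+Z'+iZ)=u(a)$. So we may replace $g$ by $\tilde g$.

Now $g$ is entire and grows at most linearly in each horizontal strip. By shifting the contour, (3.8) holds for $h=(g-u(a))^2$ with the base point $a$ replaced by $a+ib$. As $|g(a+ib+Z)-u(a)|\le M(b)+|Z|$, we obtain
$$|u(a+ib+iy)-u(a)|\le(M(b)+2)e^{y^2/4}.$$
Putting $y=Z\pm1$ and taking expectations gives $M(b\pm1)\le\sqrt{2e}\,(M(b)+2)$. Hence $M(b)\le Ce^{|b|}$. The case $y=0$ and Cauchy's estimate now give
$$\Lambda(b):=\sup_a|u'(a+ib)|\le Ce^{|b|}.$$
Since $g$ is not constant, $\Lambda>0$. The function $\log\Lambda$ is even, and it is convex by the three-lines theorem. Let $\omega\in[0,1]$ be its limiting slope at $+\infty$. Then $\Lambda(b+b')\le\Lambda(b)e^{\omega|b'|}$.

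Suppose that $\omega>0$. Choose $z_k$ with $\operatorname{Im}z_k=k$ and $|u'(z_k)|/\Lambda(k)\to1$. By Montel's theorem, a subsequence of $u'(z_k+z)/u'(z_k)$ converges locally uniformly. The limit equals 1 at 0 and has modulus at most $e^{\omega\operatorname{Im}z}$. By Liouville's theorem it is $e^{-i\omega z}$.

Parseval's identity for the Hermite expansion of $g(z+Z)$ reads
$$\sum_{n\ge0}\frac{u^{(n+1)}(z)^2}{(n+1)!}=1\qquad(z\in\mathbb R).$$
Cauchy's estimate on a circle of radius $n$ gives $|u^{(n+1)}(z)|\le e^{\omega n}\Lambda(\operatorname{Im}z)$. So the series converges locally uniformly, and the identity holds on $\mathbb C$. Evaluate it at $z_k$ and divide by $u'(z_k)^2$, whose modulus tends to infinity. Dominated convergence yields
$$0=\sum_{n\ge0}\frac{(-\omega^2)^n}{(n+1)!}=\frac{1-e^{-\omega^2}}{\omega^2},$$
a contradiction.

Hence $\omega=0$. Then $u'$ is bounded and therefore constant. So $g$ is affine, and $V_g=1$ determines its slope up to sign. ∎

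### 3.3. Monotone transformations of almost constant variance

Monotone functions are taken to be right-continuous. For $h\in\mathcal L$ define
$$I_R(h;a)=\int_{-R}^Re^{-y^2/2}|(Ph)'(a+iy)|\,dy,\qquad \Omega_h(a)=\big(\mathrm E|h(a+Z)-h(a)|^2\big)^{1/2}.$$
Both $V_h(a)^{1/2}$ and $|h(a)-Ph(a)|$ are at most $\Omega_h(a)$.

**Lemma 3.5.** *Let $R\ge2$, let $g_1,g_2\in\mathcal L$ be nondecreasing, and put $h=g_1-g_2$. Consider the condition*
$$I_R(h;a)+R^{-1}I_R(g_2;a)\le\kappa.\tag{3.11}$$

1. *If (3.11) holds at $a$, then $|h(x)-h(a)|\le C\kappa$ for $|x-a|\le1$.*
2. *If (3.11) holds whenever $|a-a_0|\le2\log R$, then*
$$\Omega_h(a_0)^2\le C\kappa^2+CR^{-2}\big(V_h(a_0-1)+V_h(a_0+1)\big).$$

*Proof.* (1) By integration by parts, the finite positive measure $\nu_k(dx)=\varphi(x)\,dg_k(a+x)$ has Fourier transform $e^{-y^2/2}(Pg_k)'(a+iy)$.

For an interval $B\subset[-1,1]$, Selberg's construction (see Vaaler 1985) provides continuous integrable functions $S_-\le1_B\le S_+$ whose Fourier transforms vanish outside $[-R,R]$, with $\int(S_+-S_-)=4\pi/R$. By Fourier inversion,
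$$\nu_1(B)-\nu_2(B)\le\int S_+\,d(\nu_1-\nu_2)+\int(S_+-S_-)\,d\nu_2\le C\kappa.$$
Using $S_-$ gives the corresponding lower bound. Since $dh(a+x)=\varphi(x)^{-1}(\nu_1-\nu_2)(dx)$ and $1/\varphi$ is smooth on $[-1,1]$, another integration by parts proves (1).

(2) Repeated use of (1) gives $|h(a_0+x)-h(a_0)|\le C\kappa(1+|x|)$ for $|x|\le2\log R$. This range contributes at most $C\kappa^2$ to $\Omega_h(a_0)^2$. For the tails we use
$$\varphi(x)\le e^{1/2-t}\varphi(x\mp1)\qquad(\pm x>t).\tag{3.12}$$
It bounds the contribution of $Z>2\log R$ by $CR^{-2}\,\mathrm E|h(a_0+1+Z)-h(a_0)|^2$.

The variable $h(a_0+1+Z)-h(a_0)$ has variance $V_h(a_0+1)$. Its modulus is at most $C\kappa$ on the event $-2\le Z\le0$, which has probability greater than $1/3$. So its second moment is at most $C(\kappa^2+V_h(a_0+1))$. The other tail is symmetric. ∎

**Proposition 3.6.** *There are absolute constants $R_0,C$ with the following property. Let $R\ge R_0$, let $g\in\mathcal L$ be nondecreasing, and suppose that*
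$$|V_g(a+iy)-1|\le R^{-2}e^{y^2/2}\qquad(|a|,|y|\le4R).\tag{3.13}$$
*Then there is a constant $b$ such that $|g(x)-x-b|\le C/R$ for $|x|\le R$.*

*Proof.* Put $h(x)=g(x)-x$ and $H=Ph$. Expanding the variance gives
$$V_g=1+2H'+V_h\tag{3.14}$$
on $\mathbb R$, and hence on $\mathbb C$. On $[-4R,4R]$ we have $|H'|\le V_h^{1/2}\le3$. Let $D(r)=\sup_{|a|\le r}V_h(a)^{1/2}$.

*Step 1: $D(2R)\to0$ as $R\to\infty$, uniformly in $g$.*

Suppose not. After translating and adding constants, we find nondecreasing $g_k\in\mathcal L$ such that $Pg_k(0)=0$, $V_{g_k}\to1$ locally uniformly on $\mathbb R$, and $\operatorname{Var}(g_k(Z)-Z)\ge c>0$.

Since $|(Pg_k)'|\le V_{g_k}^{1/2}$, the sequence $\mathrm Eg_k(a+Z)^2$ is bounded for each $a$. By monotonicity, the $g_k$ are locally uniformly bounded. Helly's theorem gives a subsequence converging pointwise to a nondecreasing function $g_\infty$.

By (3.12), the variables $g_k(a+Z)^2$ are uniformly integrable, so $g_k(a+Z)\to g_\infty(a+Z)$ in $L^2$ for every $a$. Thus $V_{g_\infty}=1$. By Lemma 3.4, $g_\infty(x)-x$ is constant almost everywhere, which contradicts $c>0$.

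*Step 2: if $R\le r\le2R$, $1/R\le d\le1/2$ and $D(r)\le d$, then*
$$\Omega_h(a)\le C_1\big(d^{10/9}+1/R\big)\qquad(|a|\le r-7\log R),\tag{3.15}$$
*where $C_1\ge1$ is absolute.*

By (3.10), $|H'(a+iy)|\le Ce^{(|y|+1)^2/4}$ for $|a|,|y|\le3R$. Apply (3.9) to $h$, and bound $V_h(a+iy)$ by (3.13) and (3.14). This gives
$$|H(a+iy)-H(a)|^2\le2d^2e^{y^2/2}+Ce^{(|y|+1)^2/4}\qquad(|a|\le r,\ |y|\le3R).$$
Taking square roots and using Cauchy's estimate again,
$$|H'(a+iy)|\le C\big(d\,e^{y^2/3}+e^{y^2/6}\big)\qquad(|a|\le r-1,\ |y|\le R).\tag{3.16}$$
On the real segment $[-r,r]$, (3.13) and (3.14) give the much better bound $|H'|\le d^2$. We interpolate between these two bounds.

Define $y_0>0$ by $d=e^{-y_0^2/4}$, so that $1\le y_0^2\le4\log R$. For $|a|\le r-1-y_0^2$, consider
$$H'(a+z)\exp\Big(\frac{2iy_0z}3-\frac{z^2}{y_0^2}\Big)\quad\text{on the rectangle }|\operatorname{Re}z|\le y_0^2,\quad 0\le\operatorname{Im}z\le y_0.$$
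On this rectangle, $|H'(a+z)|\le Ce^{y_0^2/6}$ by (3.16). The modulus of the displayed function is therefore at most $d^2$ on the bottom, at most $Ce^{y_0^2/6-2y_0^2/3}=Cd^2$ on the top, and at most $Ce^{y_0^2/6-y_0^2}\le Cd^2$ on the sides. The maximum principle and reflection give
$$|H'(a+iy)|\le Cd^2e^{2y_0|y|/3}\qquad(|y|\le y_0).$$
Using this for $|y|\le y_0$ and (3.16) for $y_0<|y|\le R$, we obtain
$$I_R(h;a)\le C\big(d^2e^{2y_0^2/9}+d\,e^{-y_0^2/6}+e^{-y_0^2/3}\big)=C\big(d^{10/9}+d^{5/3}+d^{4/3}\big).$$
Lemma 3.5(2), with $g_1=g$ and $g_2(x)=x$, now proves (3.15).

*Step 3: iteration.*

Fix $d_0\in(0,1/2]$ with $C_1d_0^{1/9}\le1/4$. By Step 1, we can choose $R_0$ so that for $R\ge R_0$,
$$D(2R)\le d_0,\qquad 4C_1/R\le d_0,\qquad7(1+\log_2R)\log R\le R.$$
Start from $(r,d)=(2R,d_0)$. As long as $d\ge4C_1/R$, (3.15) allows us to replace $(r,d)$ by $(r-7\log R,\,d/2)$. After at most $\log_2R$ steps, we have $1/R\le d<4C_1/R$ and $r-7\log R\ge R$.

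One more application of Step 2 gives $|h-H|\le C/R$ and $|H'|\le d^2\le C/R^2$ on $[-R,R]$. Take $b=H(0)$. ∎

### 3.4. The lower bound

Consider the model (1.1), and suppose that $\liminf\Delta_N\le\delta$. Here $0<\delta\le\delta_0$, and $\delta_0=\delta_0(\rho,Q)$ is sufficiently small. We shall prove that
$$\varepsilon\le C/\sqrt{\log(1/\delta)}.\tag{3.17}$$
This gives $\liminf\Delta_N\ge\min(\delta_0,e^{-C^2/\varepsilon^2})$. As $\varepsilon\le1$, Theorem 1.2(1) then follows by enlarging the constant.

*Normalization.* Put $\varsigma^2=\rho/(1-\rho)$, $A=\varsigma f$, and
$$g_j(x)=\beta^{-1/2}\psi_j\big(\sqrt{1-\rho}\,x\big),\qquad g=\sum_jp_jg_j,\qquad h_j=g_j-g,\qquad q=\sum_jp_jh_j^2.$$
Recall that $\beta\ge1-\rho$. The density of $\mathrm N(a,1)$ is at most $\sqrt{1+\varsigma^2}\,e^{a^2/(2\varsigma^2)}$ times that of $\mathrm N(0,1+\varsigma^2)$. So $g_j\in\mathcal L$, and $P(g_j^2)(a)\le Ce^{Ca^2}$. Define the entire function
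$$V=V_g+Pq=\sum_jp_jV_{g_j}+\sum_jp_j(Ph_j)^2.$$
Since $Pg_j(A)=u_j/\sqrt\beta$ and $V_{g_j}(A)=v_j/\beta$, Lemma 3.3 gives
$$\mathrm E|V(A)-1|+\sum_jp_j\,\mathrm E|Ph_j(A)|^2\le C\delta^{1/6}.\tag{3.18}$$

*Continuation to a disc.* Let $F$ be $V-1$ or one of the $Ph_j$. By (3.8), $|F(z)|\le Ce^{C|z|^2}$. For $L\ge1$, the function $\zeta\mapsto\int_0^\zeta F(Lz)\,dz$ is bounded by $Ce^{CL^2}$ on $|\zeta|\le12$, and by $Ce^{CL^2}\,\mathrm E|F(A)|$ on $[-1,1]$.

In the disc $|\zeta|<12$ slit along $[-1,1]$, the harmonic measure of the slit is at least an absolute constant $\vartheta\in(0,1)$ on $|\zeta|\le11$. The two-constants theorem and Cauchy's estimate give
$$\sup_{|z|\le10L}|F(z)|\le Ce^{CL^2}\big(\mathrm E|F(A)|\big)^\vartheta.$$
Take $L=c\sqrt{\log(1/\delta)}$ with $c$ small, and put $\eta_j=\sup_{|z|\le10L}|Ph_j(z)|$. By (3.18) and Jensen's inequality,
$$\sup_{|z|\le10L}|V(z)-1|\le L^{-2},\qquad\sum_jp_j\eta_j^2\le L^{-2}.\tag{3.19}$$

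*Reduction to one transformation.* For real $|a|\le5L$, both $V_g(a)$ and $Pq(a)$ lie in $[0,2]$. Since $q\ge0$, (3.8) and (3.19) give
$$|V_g(a+iy)-1|\le L^{-2}+Pq(a)\,e^{y^2/2}\qquad(|a|,|y|\le5L).\tag{3.20}$$
So (3.10) applies to $g$, and $I_L(g;a)\le C$ for $|a|\le4L$. For the same $a$, Cauchy's estimate gives $I_L(h_j;a)\le C\eta_j$. Thus the pair $(g_j,g)$ satisfies (3.11) on $[-4L,4L]$, with $R=L$ and
$$\kappa_j=C(\eta_j+1/L).$$
Now $P(h_j^2)(a)\le\Omega_{h_j}(a)^2+\eta_j^2$ and $\sum_jp_jV_{h_j}\le Pq\le2$ on $[-5L,5L]$. Averaging Lemma 3.5(2) over $j$ therefore gives $Pq(a)\le CL^{-2}$ for $|a|\le L$.

Insert this bound in (3.20). It shows that the nondecreasing function $g$ satisfies (3.13) with $R=c'L$, for a small $c'=c'(\rho,Q)$.

*Conclusion.* By Proposition 3.6 and Lemma 3.5(1), there are constants $\mu_j$ such that
$$|g_j(x)-x-\mu_j|\le\kappa_j'(1+|x|)\quad(|x|\le R),\qquad\kappa'_j=C(\eta_j+1/L).$$
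Let $X\sim\mathrm N(0,1+\varsigma^2)$, so that $\sqrt\beta\,g_j(X)$ has law $G_j$. Suppose that $\kappa_j'\le1/4$. On $|X|\le R$, the events $\{g_j(X)-\mu_j\le t\}$ and $\{X\le t\}$ can differ only if $|X-t|\le2\kappa'_j(1+|t|)$. This has probability at most $C\kappa_j'$, uniformly in $t$. Hence
$$\varepsilon(G_j)\le C\kappa_j'+\mathrm P(|X|>R),$$
which is trivially true also for $\kappa_j'>1/4$. Averaging over $j$ and using (3.19) gives $\varepsilon\le C/L$. This is (3.17). ∎

### 3.5. Rounded normal marginals

We prove Theorem 1.2(2). The atom of $G_1$ at 0 has mass at least $\tau\varphi(1/2)\ge\tau/3$, so $\varepsilon\ge\tau/6$. Also $\mathrm d_K(G_1,\Phi)\le\tau\varphi(0)/2\le\tau/5$.

The rounded value of $z$ is $z+b(z)$, where $b$ has period $\tau$, has mean zero over a period, and satisfies $|b|\le\tau/2$. Put $z=\sqrt\rho f+\sqrt{1-\rho}\,e$ and $\gamma=\exp(-2\pi^2(1-\rho)/\tau^2)$. For integers $n\neq0$,
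$$\big|\mathrm E[e^{2\pi inz/\tau}\mid f]\big|=\gamma^{n^2},\qquad\big|\operatorname{Cov}(z,e^{2\pi inz/\tau}\mid f)\big|\le\frac{2\pi|n|}\tau\gamma^{n^2}.$$
The Fourier coefficients of $b$ and $b^2$ are bounded by $\tau/2$ and $\tau^2/4$. Expanding both functions gives, uniformly in $f$,
$$\big|\operatorname{Var}(z+b(z)\mid f)-(1-\rho+\tau^2/12)\big|\le C\gamma.$$
The variance of $G_1$ is at least $1/4$. After standardization we thus have $|v_1-\beta|\le C\gamma$ everywhere. Also $\sigma^2=\beta$, because $J=1$.

For $J=1$, equation (3.5) reads $1=sm+\mathrm E[v_1m/(1+v_1m/Q)]$. The right side is strictly increasing in $m\ge0$, so the solution is unique. By Lemmas 3.1 and 3.2, $F^{\mathbf C}$ converges almost surely to a deterministic law $F_\infty$, and $\Delta_N\to\mathrm d_L(F_\infty,\mathrm{MP}_{Q,\beta})$.

Let $\mathbf E=[e_{it}]$. The proof of Lemma 3.2 applies equally to $\xi_1(f,e)=\sqrt{v_1(f)}\,e$. So $F_\infty$ is also the limiting spectral distribution of $T^{-1}\mathbf E\operatorname{diag}(v_1(f_t))\mathbf E^\top$. This matrix differs from $\beta T^{-1}\mathbf E\mathbf E^\top$ by at most $C\gamma\|\mathbf E\|^2/T$ in norm, and $\limsup\|\mathbf E\|^2/T\le C$ almost surely. Weyl's inequality gives $\mathrm d_L(F_\infty,\mathrm{MP}_{Q,\beta})\le C\gamma$.

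Finally, $\tau\le6\varepsilon$ and $2\pi^2/36>1/2$, so $\gamma\le\exp(-(1-\rho)/(2\varepsilon^2))$. ∎

## 4. Proof of Theorem 2.2

The first assertion is Proposition 1.1. For the second, suppose that $\liminf\Delta_N=0$ with positive probability. Letting $\delta\to0$ in Lemma 3.3 gives $u_1=\dots=u_J$ and $\bar v=\beta$ almost everywhere.

Each $\psi_j$ is nondecreasing and nonconstant, so $c_{j1}=\mathrm E[Z\psi_j(Z)]>0$. By (3.1), $\mathrm E[u_j\boldsymbol f^\top]=c_{j1}\boldsymbol\ell_j$. Since some loading is nonzero, all the $\boldsymbol\ell_j$ are positive multiples of one unit vector. Comparing coefficients in (3.1) now gives
$$c_{jn}\|\boldsymbol\ell_j\|^n=c_{kn}\|\boldsymbol\ell_k\|^n\qquad(n\ge1).$$
If $\|\boldsymbol\ell_j\|>\|\boldsymbol\ell_k\|$, then $1=\sum_nc_{jn}^2<\sum_nc_{kn}^2=1$, which is impossible. So all the loadings coincide, and so do all the standardized $\psi_j$.

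It follows that $v_1=\bar v=\beta$ almost everywhere. Put $\rho=\|\boldsymbol\ell_1\|^2\in(0,1)$ and define $g_1\in\mathcal L$ as in Subsection 3.4. Then $V_{g_1}=1$ almost everywhere on $\mathbb R$, and everywhere by continuity. By Lemma 3.4, $\psi_1$ is affine. Hence all the marginals are normal. ∎

## 5. Proof of Theorem 2.3

Index the sectors by $\theta\in\{0,\pm2\pi/3\}$. Before standardization, take
$$\psi_\theta(z)=z+\alpha\sin(\omega z+\theta),\qquad-\frac1{2\omega}\le\alpha\le0,$$
where $\omega$ is large. These functions are strictly increasing. For $\alpha\ne0$ they are not affine, so $\psi_\theta(Z)$ is not normal. We choose the parameters so that $\bar v$ is constant and $\mathrm Ev_\theta$ does not depend on $\theta$.

Write $t=\omega^2$. The variance of $\psi_\theta(Z)$ is
$$S_\theta(\alpha)=1+2\alpha\omega e^{-t/2}\cos\theta+\frac{\alpha^2}2(1-e^{-t})(1+e^{-t}\cos2\theta).$$
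Let $z,z'$ be conditionally independent copies of $\sqrt\rho f+\sqrt{1-\rho}\,e$ given $f$, and put $\zeta_\pm=(z\pm z')/2$. Then $\zeta_\pm\sim\mathrm N(0,(1\pm\rho)/2)$, and $\zeta_-$ is independent of $(f,\zeta_+)$. A variance is half the mean squared difference of two independent copies, so
$$\operatorname{Var}(\psi_\theta(z)\mid f)=2\,\mathrm E\Big[\big(\zeta_-+\alpha\sin(\omega\zeta_-)\cos(\omega\zeta_++\theta)\big)^2\,\Big|\,f\Big].\tag{5.1}$$
The sum of (5.1) over the three phases is $\mathrm E[6\zeta_-^2+3\alpha^2\sin^2(\omega\zeta_-)]$, which does not depend on $f$. Choose $p_\theta$ proportional to $S_\theta(\alpha)$. After standardization, $\bar v$ is then identically equal to its mean $\beta$.

The expectation of (5.1) is $(1-\rho)S_\theta(\alpha)+\alpha^2B_\theta$, where
$$2B_\theta=1-e^{-(1-\rho)t}-(1-\rho)(1-e^{-t})-e^{-t}\big(1-\rho+\rho e^{-t}-e^{-\rho t}\big)\cos2\theta.$$
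As $t\to\infty$, $B_\theta\to\rho/2$, and for large $t$,
$$1<B_{2\pi/3}/B_0<1+Ce^{-t}.$$
The ratio $S_{2\pi/3}(\alpha)/S_0(\alpha)$ equals 1 at $\alpha=0$, and equals $1+(3/2+o(1))e^{-t/2}$ at $\alpha=-1/(2\omega)$. Fix a large $\omega$, depending only on $\rho$. By the intermediate value theorem, the two ratios agree for some $\alpha\ne0$. Both $S_\theta$ and $B_\theta$ are even in $\theta$. For this $\alpha$, the mean $\mathrm Ev_\theta=1-\rho+\alpha^2B_\theta/S_\theta$ is therefore the same in all three sectors, and equals $\beta$.

The transform $m=\int(x+s)^{-1}d\mathrm{MP}_{Q,\beta}(x)$ satisfies the Marčenko–Pastur equation $1/m=s+\beta/(1+\beta m/Q)$. Thus $m_\theta=m$ solves (3.5). The $v_\theta$ are bounded by (5.1). So the map defining (3.5) has Lipschitz constant $O(s^{-2})$ on $[0,\infty)^3$, and the solution is unique for large $s$.

Lemmas 3.1 and 3.2 now give $F^{\mathbf C}\to\mathrm{MP}_{Q,\beta}$ and $1-\lambda_1(\mathbf C)/N\to\sigma^2\ge\beta$, almost surely. If $\sigma^2=\beta$, then $\Delta_N\to0$, contrary to Theorem 2.2. Hence $\beta<\sigma^2$. ∎
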